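# Staying with a loser: Sharp limits to monotonicity in the one-armed beta-Stacy bandit problem with random censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** In an uncensored Dirichlet bandit, a longer observed survival time never lowers the break-even value of an arm, which is its Gittins index when discounting is geometric. We determine how much of this monotonicity is left when the first response is exact and later responses are right-censored at i.i.d. levels $C$ with a known law. The discount sequence is assumed summable, nonincreasing and log-concave, and $T=(a_2+a_3+\cdots)/a_1$. For beta-Stacy priors with $\alpha+\beta$ nondecreasing, raising the first response from $x$ to $x'$ divides the break-even value by at most $(2+T)/(2+\kappa T)$, where $\kappa=\mathbb P(C\ge x'\mid C\ge x)>0$. For each such discount sequence and each $\kappa$, this constant is the best possible, already for Dirichlet priors. When $T>0$, break-even observations can fail completely. For every nonempty proper closed subset of a follow-up interval, there are a Dirichlet prior, a censoring law and a known second arm for which staying is optimal exactly on that set.

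**MSC 2020 subject classifications:** Primary 62C10; secondary 62L05, 62N01.

## 1. Introduction

### 1.1. Problem description

Patients are assigned one at a time to one of two treatments, with the aim of maximizing the expected discounted sum of their survival times. The survival distribution of arm 1 is unknown, while arm 2 has a known mean $\lambda$. Suppose that a first patient has received arm 1 and has died at time $x$. For the usual discount sequences there is a *break-even value* $\Lambda_x$ such that it is optimal to stay with arm 1 if and only if $\Lambda_x\ge\lambda$.

If $\Lambda_x$ is nondecreasing in $x$, the optimal decision is described by a *break-even observation*: stay after a response above it and switch after a response below it. We ask how much of this structure survives when later patients may be lost to follow-up. By what factor can $\Lambda_x$ fall as $x$ grows, and which sets can occur as $\{x:\Lambda_x\ge\lambda\}$?

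### 1.2. Related literature

Break-even values for regular discount sequences are due to Berry and Fristedt (1979, 1985). For geometric discounting they are the indices of Gittins (1979). For uncensored Dirichlet arms, monotonicity in the response and break-even observations were established by Clayton and Berry (1985) and Chattopadhyay (1994). Yu (2011a) extends the monotonicity of the break-even value to the increasing convex order on base measures, and Yu (2011b) treats exponential families.

The closest work is Peluso, Mira and Muliere (2017), hereafter PMM. They introduce bandits with right-censored responses and the beta-Stacy priors of Walker and Muliere (1997). Under conditions that include the Dirichlet process, they state that the advantage of an arm is nondecreasing in its response (Propositions 4.1 and 5.1) and that a break-even observation exists (Theorems 4.6 and 5.7). They do not specify a law for future censoring levels, and we study their problem when those levels are i.i.d.

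Missing responses are considered by Hardwick, Oehmke and Stout (1998) and Chen et al. (2022). Lehrer and Li (2026) study monotonicity of a stopping problem in censored Bayesian search. It is also known that the Kaplan–Meier estimator can decrease when a death is moved past an *observed* censoring time (Oakes 1993). The effect studied here is different, since it occurs before anything has been censored, while the posterior mean is still increasing in $x$. We know of no earlier bound on its size.

### 1.3. Our contribution

Let the discount sequence be summable, nonincreasing and log-concave, and let $T$ and $\kappa$ be as in the abstract. For beta-Stacy priors with $\alpha+\beta$ nondecreasing, Theorem 4.4 gives

$$
\Lambda_x\le\frac{2+T}{2+\kappa T}\,\Lambda_{x'},\qquad x<x'.
$$

Dirichlet priors approach equality whenever no censoring occurs before $x$. As $\kappa\to0$, the worst factor tends to $(n+1)/2$ for $n$ equally weighted remaining stages, and to $(2-\delta)/(2-2\delta)$ for geometric discount factor $\delta$. These factors are unbounded as $n\to\infty$ or $\delta\to1$.

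Theorem 5.2 concerns the shape of $x\mapsto\Lambda_x$ when $T>0$. Every continuous function on a bounded interval with slopes at most some $\sigma<1$ occurs exactly, up to an additive constant, for a suitable Dirichlet prior and censoring law. Slopes above one are impossible for Dirichlet priors with atomless base measure.

It follows that staying can be optimal precisely on any prescribed nonempty proper closed subset of the interval (Theorem 5.3). So under random censoring the break-even theorem of PMM cannot be recovered by allowing finitely many break-even points.

### 1.4. An example motivating the results

Suppose that the prior has little weight and regards very long survival as possible. After a death at $x$, the posterior expects most patients to die at $x$, but the chance of long survivors still makes the arm worth testing. A new patient provides such a test only if followed up to time $x$. A later first death therefore raises the immediate payoff and also makes informative patients rarer. The second effect can be much the larger.

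### 1.5. Outline of the paper

Section 2 gives the posterior properties that we need and Section 3 formulates the bandit problem. Section 4 proves the sharp bound, and Section 5 constructs the examples with prescribed shape. Section 6 contains two numerical examples and Section 7 concludes.

## 2. Beta-Stacy process preliminaries

### 2.1. Definition and notation

Let $\alpha$ be a locally finite measure on $[0,\infty)$ and write $\alpha(t)=\alpha([0,t])$. Let $\beta$ be right-continuous and bounded away from zero on bounded intervals, and put $\nu(t)=\beta(t)+\alpha\{t\}$. Given $F\sim BS(\alpha,\beta)$, responses are i.i.d. with law $F$. We use three facts from Walker and Muliere (1997).

1. The restrictions of the hazard measure of $F$ to disjoint intervals are independent. The law of each is determined by $\alpha$ and $\beta$ on that interval.
2. An exact response $x$ updates $(\alpha,\beta)$ to $(\alpha+\delta_x,\ \beta+\mathbb 1_{[0,x)})$.
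3. The predictive survival function is the product integral $\mathbb P(X>s)=\prod_{[0,s]}(1-d\alpha/\nu)$.

We assume that the predictive law is proper and has a finite mean. Our condition on the prior is that

$$
\eta(t):=\alpha(t)+\beta(t)\quad\text{is nondecreasing.}\tag{1}
$$

For discrete processes this is the condition $\beta(t)\le\beta(t+1)+\alpha\{t+1\}$ of PMM, Proposition 4.1. Their Proposition 5.1 prints the continuous condition with the opposite sign. The Dirichlet process $DP(\alpha)$ of Ferguson (1973) has $\beta(t)=\alpha((t,\infty))$ and constant $\eta$, so it satisfies both versions. The simple homogeneous process, with $\beta$ constant, satisfies (1).

### 2.2. Posterior properties

**Lemma 2.1.** *Assume (1). Given exact responses $x_1,\dots,x_k$, for $0\le r\le s$,*

$$
\mathbb P(X>s\mid X\ge r,\ x_1,\dots,x_k)=\frac{\beta(s)+\#\{i:x_i>s\}}{\nu(r)+\#\{i:x_i\ge r\}}\prod_{t\in(r,s]}\left(1-\frac{d\eta(t)}{\nu(t)+\#\{i:x_i\ge t\}}\right).\tag{2}
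$$

*Proof.* An exact response adds the constant one to $\eta$, so it suffices to treat $k=0$. Both sides equal $\beta(r)/\nu(r)$ at $s=r$. Write a superscript $c$ for continuous parts. The continuous parts of the two logarithmic differentials are $-d\alpha^c/\beta$ and $(d\beta^c-d\eta^c)/\beta$, which agree. At a jump point $t$ we have $\nu(t)-\eta\{t\}=\beta(t-)$, so both sides are multiplied by $\beta(t)/\nu(t)$. □

Let $\mathbb P_x$ and $\mathbb E_x$ refer to the posterior after one exact response $x$. Put

$$
\theta=\int y\,F(dy),\qquad \mu_x=\mathbb E_x\theta .
$$

Take $r=0$ in (2). Adding $k$ exact responses to $x$ multiplies the predictive survival function by at least $(\nu(0)+1)/(\nu(0)+1+k)\ge 1/(k+1)$. We integrate over $s$, and average over the true values of any censored responses, to obtain

$$
\mathbb E_x[\theta\mid k\text{ further observations, censored or not}]\ \ge\ \frac{\mu_x}{k+1}.\tag{3}
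$$

## 3. The one-armed bandit problem with random censoring

### 3.1. Problem formulation

At stage 0, arm 1 has returned the exact response $x$. If it is chosen at stage $t\ge1$, it pays its true response $X_t$, as in PMM. We observe the censoring level $C_t$, the value $\min(X_t,C_t)$, and whether $X_t\le C_t$.

The levels $C_t\in[0,\infty]$ are i.i.d. copies of a variable $C$ with known law. They are independent of $F$ and of the responses. We write

$$
q(x)=\mathbb P(C\ge x).
$$

Arm 2 pays $\lambda$, and the payoff at stage $t$ has weight $a_t\ge0$.

**Definition 3.1.** The discount sequence $\mathbf A=(a_1,a_2,\dots)$ is *admissible* if it is summable and nonincreasing, $a_1>0$, and $a_{t+1}/a_t$ is nonincreasing, where $0/0=0$.

Uniform, geometric and truncated geometric sequences are admissible. We normalize $a_1=1$ and put

$$
\gamma_t=\sum_{j\ge t}a_j,\qquad \gamma_\infty=0,\qquad T=\gamma_2 .
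$$

Admissibility implies

$$
a_{1+s+t}\le a_{1+s}\,a_{1+t}\quad(s,t\ge0),\qquad \gamma_{t+1}\le Ta_t\quad(t\ge1).\tag{4}
$$

### 3.2. Expected advantage and break-even value

Let $\Delta_x$ be the expected advantage of arm 1 over arm 2 at stage 1, with optimal continuation in both cases. The break-even value is

$$
\Lambda_x=\Lambda_x(\mathbf A)=\sup_{\tau}\frac{\mathbb E_x\sum_{t\le\tau}a_tX_t}{\mathbb E_x\sum_{t\le\tau}a_t}=\sup_{\tau}\frac{\mathbb E_x\big[\theta\sum_{t\le\tau}a_t\big]}{\mathbb E_x\sum_{t\le\tau}a_t}.\tag{5}
$$

The supremum is over possibly randomized stopping times $\tau\in\{1,2,\dots,\infty\}$ of the observations from arm 1. Clearly $\mu_x\le\Lambda_x\le(1+T)\mu_x$.

**Lemma 3.2.** *For admissible $\mathbf A$, the numbers $\Delta_x$ and $\Lambda_x-\lambda$ have the same sign.*

For uncensored responses this is due to Berry and Fristedt (1979, 1985). The Appendix checks that the argument applies under censoring.

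## 4. Approximate monotonicity with beta-Stacy processes

### 4.1. Framework setting

Throughout this section $\mathbf A$ is admissible and (1) holds. For $\kappa\in(0,1]$, let $N_k$ be the time of the $k$-th success in independent trials with success probability $\kappa$, and let $N_0=0$. Define the thinned discount sequence

$$
\mathbf A^\kappa=(c_1,c_2,\dots),\qquad c_{k+1}=\mathbb E\,a_{1+N_k}.
$$

It is nonincreasing, and it equals $\mathbf A$ when $\kappa=1$. Moreover

$$
c_1=1,\qquad \sum_{k\ge2}c_k=\kappa T,\qquad c_{k+1}\le c_2c_k .\tag{6}
$$

The middle identity holds because each trial is a success with probability $\kappa$. The last inequality follows from (4) and the independence of the increments of $(N_k)$.

### 4.2. A longer response against a shorter horizon

The first step shows that the arm after response $x'$ can imitate the arm after response $x$, at a slower pace. The idea of comparing experiments by simulation is due to Blackwell (1953), and Yao (2006) applies it to Gittins indices. We combine it with the sequential coupling of Kamae, Krengel and O'Brien (1977).

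**Proposition 4.1.** *Let $x<x'$, $q(x')>0$ and $\kappa=q(x')/q(x)$. Then $\Lambda_{x'}(\mathbf A)\ge\Lambda_x(\mathbf A^\kappa)$.*

*Proof.* We work under $\mathbb P_{x'}$ and mark the actual responses and censoring levels with a prime.

*Censoring levels.* Each pull is accepted or rejected as follows.

- If $C'<x$, accept it with probability $\kappa$ and set $C=C'$.
- If $x\le C'<x'$, reject it.
- If $C'\ge x'$, accept it and generate $C\le C'$ with the censoring law conditioned on $[x,\infty]$. A quantile coupling does this, because conditioning on $[x',\infty]$ gives a stochastically larger law.

The probability of acceptance is $\kappa(1-q(x))+q(x')=\kappa$. Given acceptance, $C$ has the original censoring law. The acceptance times are independent of $F$ and of the data at the accepted pulls, taken jointly.

*Responses.* Split the hazard measure into its independent parts on $[0,x)$, $[x,x']$ and $(x',\infty)$. The first and third parts have the same law under $\mathbb P_x$ and $\mathbb P_{x'}$.

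List the accepted pulls with $C\ge x$ and $X'\ge x$. For the $j$-th of these, let $Z'_j=X'$ if $X'\le x'$, and $Z'_j=\infty$ otherwise. This variable is observed, since $C'\ge x'$. Its predictive law is given by (2) with $r=x$ and data $x',Z'_1,\dots,Z'_{j-1}$. Under $\mathbb P_x$, the corresponding sequence $(Z_j)$ has the same predictive formula with data $x,Z_1,\dots,Z_{j-1}$.

When all the data are at least $r$, the right side of (2) is nondecreasing in each of them. We can therefore generate $Z_j\le Z'_j$ successively by quantile coupling, using only $Z'_1,\dots,Z'_j$ and independent randomization, so that $(Z_j)$ has its law under $\mathbb P_x$. This sequence is independent of the two outer parts of the hazard and of the draws from them.

At a listed pull, set $X=Z_j$ if $Z_j\le x'$. Otherwise $Z_j=Z'_j=\infty$, and we set $X=X'$. Report $X$ censored at $C$. At every other accepted pull, report $X'$ censored at $C$; such a report involves only the hazard on $[0,x)$. All the reports can be computed from the actual observations, because $C\le C'$. They have the law of successive observations under $\mathbb P_x$.

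Let $E$ be an event determined by the first $k-1$ reports. Apply the same transformation to the next accepted response as though it were uncensored. This gives $X\le X'$, where $X$ and the reports have their joint law under $\mathbb P_x$. Hence

$$
\mathbb E_{x'}[\theta\,\mathbb 1_E]=\mathbb E_{x'}[X'\mathbb 1_E]\ge\mathbb E_{x'}[X\mathbb 1_E]=\mathbb E_x[\theta\,\mathbb 1_E].\tag{7}
$$

*Stopping.* Let $\tau$ be a stopping rule under $\mathbb P_x$. If the first pull is rejected, stop. Otherwise apply $\tau$ to the reports and stop at the $\tau$-th accepted pull.

The first pull has weight $c_1$. For $k\ge2$, consider the pulls after the $(k-1)$-th acceptance, up to and including the $k$-th. Counting the probability $\kappa$ that the first pull is accepted, their expected total weight is

$$
\kappa\sum_{t\ge1}a_{1+t}\,\mathbb P(N_{k-2}<t\le N_{k-1})=\sum_{t\ge1}a_{1+t}\,\mathbb P(N_{k-1}=t)=c_k .
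$$

The new rule therefore has denominator $\sum_kc_k\mathbb P_x(\tau\ge k)$ in (5). By (7), its numerator is at least $\sum_kc_k\mathbb E_x[\theta\,\mathbb 1_{\{\tau\ge k\}}]$. Taking the supremum over $\tau$ completes the proof. □

### 4.3. Dependence of the break-even value on the horizon

The Gittins index increases with the discount factor (Kelly 1981). We need a bound on how fast the break-even value can increase with $\kappa$.

**Proposition 4.2.** *The function $\kappa\mapsto\Lambda_x(\mathbf A^\kappa)/(2+\kappa T)$ is nonincreasing on $(0,1]$.*

*Proof.* It suffices to prove the statement for the ratio in (5) at a fixed $\tau$. For $k\in\{1,2,\dots,\infty\}$, put

$$
\pi_k=\mathbb P_x(\tau=k),\qquad \pi_k^*=\mathbb E_x[\theta\,\mathbb 1_{\{\tau=k\}}]/\mu_x .
$$

Both are probability distributions. By (3), $\pi^*_k\ge\pi_k/(k+1)$ for finite $k$.

Write $S=\kappa T$, $u_k=c_1+\dots+c_k$ and $u_\infty=1+S$. The ratio in (5) equals $\mu_xU^*/U$, where

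$$
U=\sum_k\pi_ku_k,\qquad U^*=\sum_k\pi_k^*u_k .
$$

Let a dot denote the operator $-\kappa\,d/d\kappa$. Differentiating $\mathbb P(N_k=t)=\binom{t-1}{k-1}\kappa^k(1-\kappa)^{t-k}$ gives $\dot c_{k+1}=k(c_{k+2}-c_{k+1})$. Hence $\dot u_k=-d_k$, where

$$
d_k=\sum_{j=2}^k(c_j-c_{k+1}),\qquad d_\infty=S .
$$

Since $0\le d_k\le T$, we may differentiate $U$ and $U^*$ termwise. Put $v_k=u_k-d_k$, so that $v_k=1+(k-1)c_{k+1}\ge1$ and $v_\infty=1$. With $D=\sum_k\pi_kd_k$ and $V^*=\sum_k\pi_k^*v_k$, we get

$$
-\kappa\frac{d}{d\kappa}\log\frac{U^*}{(2+S)U}=\frac{V^*}{U^*}-\frac{2}{2+S}+\frac DU .\tag{8}
$$

We show that the right side is nonnegative.

Move mass of $\pi^*$ from each finite $k$ to $\infty$ until only $\pi_k/(k+1)$ remains at $k$. This cannot increase $V^*$ or decrease $U^*$. Therefore

$$
V^*\ge\tilde V:=\sum_k\pi_k\frac{k+v_k}{k+1},\qquad U^*\le\tilde U:=\sum_k\pi_k\frac{k(1+S)+u_k}{k+1},
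$$

where the two fractions are read as $1$ and $1+S$ at $k=\infty$. Note also that $\tilde U\ge U$.

For finite $k$, the coefficient of $\pi_k$ in $2\tilde U/(2+S)-\tilde V$ is

$$
\frac1{k+1}\left(d_k+\frac S{2+S}(k-u_k)\right).\tag{9}
$$

Summing the inequality in (6) gives $S\le c_2(1+S)$, so $S/(2+S)\le c_2$. Using (6) once more,

$$
\frac S{2+S}(k-u_k)\le kc_2(1-c_k)\le k(c_2-c_{k+1})\le kd_k .
$$

Thus (9) is at most $d_k$. The coefficient of $\pi_\infty$ is $S/(2+S)\le d_\infty$. It follows that $2\tilde U/(2+S)-\tilde V\le D$, and so

$$
\frac{V^*}{U^*}\ge\frac{\tilde V}{\tilde U}\ge\frac2{2+S}-\frac D{\tilde U}\ge\frac2{2+S}-\frac DU .
$$

Hence (8) is nonnegative. □

### 4.4. The sharp constant

The next proposition identifies the break-even value of a Dirichlet arm with small prior weight.

**Proposition 4.3.** *Let the prior be $DP(\alpha)$, where $\alpha$ is atomless with total mass $M$ and first moment $\ell=\int y\,\alpha(dy)$. For every censoring law,*

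$$
\frac{x+\ell\,(1+q(x)T/2)}{1+M(1+T)}\ \le\ \Lambda_x\ \le\ x+\ell\,(1+q(x)T/2).\tag{10}
$$

*Proof.* Write $q=q(x)$. For the lower bound, continue forever on the observable event $\{C_1\ge x,\ X_1\ne x\}$, and otherwise stop after one pull. We have $\mu_x=(x+\ell)/(M+1)$ and $\mathbb P_x(X_1\ne x)=M/(M+1)$. Also

$$
\mathbb E_x[\theta\,\mathbb 1_{\{X_1\ne x\}}]=\int\frac{\ell+x+y}{M+2}\,\frac{\alpha(dy)}{M+1}\ge\frac{\ell}{M+2}.
$$

Substituting in (5) gives

$$
\Lambda_x\ge\frac{x+\ell+qT\ell\,(M+1)/(M+2)}{M+1+qTM},\tag{11}
$$

which implies the lower bound.

For the upper bound, let $\tilde F$ be $F$ conditioned on $[x,\infty)$. Under $\mathbb P_x$ it has law $DP(\delta_x+\alpha|_{(x,\infty)})$ and is independent of the restriction of $F$ to $[0,x)$. Put $\tilde\theta=\int(y-x)\tilde F(dy)$ and $m=\mathbb E_x\tilde\theta$. Then $\theta\le x+\tilde\theta$ and $m\le\ell$.

Let $J_k$ count the stages $t\le k$ with $C_t\ge x$. Only these stages carry information about $\tilde F$. As in (3), the conditional mean of $\tilde\theta$ after $k$ observations is therefore at least $m/(J_k+1)$. Since $\sum_{t\le\tau}a_t=1+T-\gamma_{\tau+1}$,

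$$
\mathbb E_x\Big[\tilde\theta\sum_{t\le\tau}a_t\Big]\le m\,\mathbb E_x\sum_{t\le\tau}a_t+m\,\mathbb E_x\Big[\gamma_{\tau+1}\frac{J_\tau}{J_\tau+1};\ \tau<\infty\Big].
$$

Now $J/(J+1)\le J/2$ for every integer $J\ge0$, and $C_t$ is independent of $\{\tau\ge t\}$. By (4), the last expectation is thus at most

$$
\frac12\,\mathbb E_x\sum_{t\le\tau}\gamma_{t+1}\mathbb 1_{\{C_t\ge x\}}=\frac q2\,\mathbb E_x\sum_{t\le\tau}\gamma_{t+1}\le\frac{qT}2\,\mathbb E_x\sum_{t\le\tau}a_t .
$$

This proves the upper bound. □

**Theorem 4.4.** *Let $\mathbf A$ be admissible, $x<x'$, $q(x')>0$ and $\kappa=q(x')/q(x)$.*

*(a) For every beta-Stacy prior satisfying (1),*

$$
\Lambda_x\le\frac{2+T}{2+\kappa T}\,\Lambda_{x'} .
$$

*(b) There is a sequence of Dirichlet priors with exponential base measures along which*

$$
\frac{\Lambda_x}{\Lambda_{x'}}\longrightarrow\frac{2+q(x)T}{2+q(x')T}.
$$

*In particular, the constant in (a) is the best possible for every censoring law with $q(x)=1$. It therefore cannot be lowered for any pair $(\mathbf A,\kappa)$.*

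*Proof.* By Propositions 4.1 and 4.2,

$$
\Lambda_{x'}(\mathbf A)\ge\Lambda_x(\mathbf A^\kappa)\ge\frac{2+\kappa T}{2+T}\,\Lambda_x(\mathbf A),
$$

which is (a). For (b), let $\alpha$ be $M$ times the exponential law with mean $M^{-2}$, so that $\ell=1/M$. Then let $M\to0$ in (10). □

**Remark 4.5.** Suppose that $T>0$. By the theorem, $\Lambda_x\le\Lambda_{x'}$ holds for all priors satisfying (1) if and only if $\mathbb P(x\le C<x')=0$. Since exact responses preserve (1), part (a) also applies after any history of exact responses.

**Remark 4.6.** Without (1) there is no finite constant. Take a Dirichlet prior with weight $M$ and exponential base measure of mean $1/M$, and update it with one response censored at some $c\in(x,x')$. The result is a beta-Stacy process that violates (1). With this process as the prior,

$$
\Lambda_x\ge\mu_x\ge\frac1{M(M+2)},\qquad \Lambda_{x'}\le(1+T)\mu_{x'}\le(1+T)(x'+1).
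$$

The ratio diverges as $M\to0$. This is the Bayesian form of the Kaplan–Meier effect mentioned in Section 1.2.

## 5. Prescribed optimal decisions with Dirichlet processes

### 5.1. Framework setting

Fix an admissible $\mathbf A$ with $T>0$, a follow-up limit $B>0$ and a prior weight $M>0$. Let $\alpha$ be $M$ times the exponential law with mean $L$, and put

$$
\sigma_M=\frac1{1+M(1+T)} .
$$

The first response creates a posterior atom at $x$. The position of this atom determines both its payoff and its chance of being observed. The following auxiliary arm separates these two roles.

Let $\xi_1,\xi_2,\dots$ be draws from a random law with distribution $DP(\alpha+\delta_*)$, where $*$ is an extra point. Let $U_1,U_2,\dots$ be independent uniform variables on $[0,1]$. Let $\mathcal Y$ be the set of nondecreasing functions from $[0,1]$ to $[0,B]$, which is a compact convex subset of $L^1[0,1]$. For $s\in[0,1]$, $z\in[0,B]$ and $y\in\mathcal Y$, the arm works as follows.

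- It pays $z$ if $\xi_t=*$, and it pays $\xi_t$ otherwise.
- We always observe $U_t$.
- We observe $\xi_t$ if $\xi_t=*$ and $U_t\ge s$, or if $\xi_t\ne*$ and $\xi_t\le y(U_t)$. In all other cases we observe only the word "censored".

Let $H(s,z;y)$ be the break-even value of this arm, defined as in (5).

### 5.2. Properties of the auxiliary arm

**Proposition 5.1.** *The function $H$ is jointly continuous and nonincreasing in $s$, and*

$$
H(s,z';y)-H(s,z;y)\ge\sigma_M(z'-z),\qquad z<z'.
$$

*Moreover $H\le B+(1-\sigma_M)L$, and $H(0,0;y)-H(1,B;y)\to\infty$ as $L\to\infty$, uniformly in $y$.*

*Proof.* If $s<s'$, the observations for $s'$ can be computed from those for $s$. So $H$ is nonincreasing in $s$.

Under any stopping rule, the expected discounted number of draws equal to $*$ is at least $1/(M+1)$, from the first pull alone. The expected discounted number of other draws is at most $(1+T)M/(M+1)$. The ratio in (5) is therefore affine in $z$, with slope in $[\sigma_M,1]$. This gives the displayed inequality, and shows that $H$ is 1-Lipschitz in $z$.

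At any one stage, the observations for $(s,y)$ and $(s',y')$ differ with probability at most $|s-s'|+\|y-y'\|_1/L$. Apply the same stopping rule to both sequences. The payoffs are integrable and identically distributed, and $\mathbf A$ is summable. Hence the differences between the two numerators in (5), and between the two denominators, tend to zero as $(s',y')\to(s,y)$, uniformly over rules. The denominators are at least one, so $H$ is continuous.

The random law conditioned on $(B,\infty)$ has expected mean $B+L$. It is independent of the observations and of the events $\{\xi_t>B\}$, taken jointly. Draws other than $*$ make up a discounted fraction of at most $1-\sigma_M$, so $H\le B+(1-\sigma_M)L$.

When $s=1$, the random law conditioned on $\{*\}\cup(B,\infty)$ is also independent of the observations. The conditional expected payoff at each stage is then at most $B+ML/(1+Me^{-B/L})$. Thus

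$$
\frac{H(1,B;y)}L\le\frac M{M+1}+o(1)
$$

as $L\to\infty$, uniformly in $y$. When $s=0$, the stopping rule that gave (11) yields

$$
\frac{H(0,0;y)}L\ge M\,\frac{1+T(M+1)/(M+2)}{M+1+TM}>\frac M{M+1}.
$$

The strict inequality holds because $T>0$ and $(M+1)^2>M(M+2)$. □

### 5.3. Nonexistence of break-even points

**Theorem 5.2.** *Let $\mathbf A$ be admissible with $T>0$, and let $B,M>0$. Let $g$ be continuous on $[0,B]$ with $g(0)=0$, and suppose that for some $\sigma<\sigma_M$,*

$$
g(x')-g(x)\le\sigma(x'-x)\qquad\text{for all }x<x'.
$$

*Take the Dirichlet prior with weight $M$ and exponential base measure of mean $L$. For every sufficiently large $L$, there is a censoring law on $[0,B]$, with an atom at $B$, such that*

$$
\Lambda_x=\Lambda_0+g(x)<L\qquad\text{for all }x\in[0,B].
$$

*Proof.* We obtain the quantile function of the censoring law as a fixed point. Put

$$
\Phi(s,z;y)=H(s,z;y)-H(0,0;y)-g(z).
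$$

By Proposition 5.1, $\Phi$ is continuous, nonincreasing in $s$ and strictly increasing in $z$. Also $\Phi(s,0;y)\le\Phi(0,0;y)=0$. Choose $L$ so large that $H<L$ and that $\Phi(1,B;y)<0$ for all $y$. Define

$$
(\Psi y)(s)=\max\{z\in[0,B]:\Phi(s,z;y)\le0\}.
$$

This is the unique zero of $\Phi(s,\cdot\,;y)$ if there is one, and it is $B$ otherwise. It is therefore jointly continuous in $(s,y)$ and nondecreasing in $s$. It vanishes at $s=0$ and equals $B$ for $s$ near 1.

By dominated convergence, $\Psi$ is a continuous map from $\mathcal Y$ to itself. Schauder's theorem gives a fixed point $y$. We use its continuous version $\Psi y$ and set $C_t=y(U_t)$. This censoring law has an atom at $B$.

Fix $x\in[0,B]$, and let $s$ be the smallest solution of $y(s)=x$. If $x<B$, then $\Phi(s,x;y)=0$ by the definition of $\Psi$. If $x=B$, the same identity follows by approaching $s$ from the left.

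We also have $\{C_t\ge x\}=\{U_t\ge s\}$. Identify $*$ with $x$, which is legitimate because $\alpha$ is atomless. The auxiliary arm with parameters $(s,x,y)$ then becomes the actual arm under $\mathbb P_x$. The only additional observation is $U_t$, which given $C_t$ is an independent randomization. Hence $\Lambda_x=H(s,x;y)$, and in particular $\Lambda_0=H(0,0;y)$. The identity $\Phi(s,x;y)=0$ is now the assertion. □

**Theorem 5.3.** *Let $\mathbf A$ be admissible with $T>0$, let $B,M>0$, and let $K$ be a nonempty proper closed subset of $[0,B]$. There are a Dirichlet prior with weight $M$ and exponential base measure, a censoring law on $[0,B]$ with an atom at $B$, and a payoff $\lambda>0$ below the prior mean, such that*

$$
\{x\in[0,B]:\Delta_x\ge0\}=K .
$$

*Furthermore, $\Delta_x>0$ on the interior of $K$ relative to $[0,B]$.*

*Proof.* The signed distance $d(x)=\operatorname{dist}(x,[0,B]\setminus K)-\operatorname{dist}(x,K)$ is 1-Lipschitz. Apply Theorem 5.2 with $\sigma=\sigma_M/2$ and $g=\sigma(d-d(0))$, and put $\lambda=\Lambda_0-\sigma d(0)$. Then $\Lambda_x-\lambda=\sigma d(x)$, and Lemma 3.2 gives the signs of $\Delta_x$. At a relative boundary point $x$ of $K$ we have $\lambda=\Lambda_x$, so $0<\lambda<L$. □

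**Remark 5.4.** For $K=[0,B/2]$, the optimal decision is to stay after a short survival time and to switch after a long one. For a union of infinitely many separated intervals, the decision changes infinitely often. Since $\lambda$ is below the prior mean, arm 1 is also the optimal choice at stage 0 whenever the discount sequence including that stage is admissible.

**Remark 5.5.** Since $\sigma_M\to1$ as $M\to0$, every slope bound $\sigma<1$ is allowed in Theorem 5.2 for some prior. Slopes above one cannot occur for any Dirichlet prior with atomless base measure. Indeed, replacing the value $x$ by $x'>x$ turns the responses under $\mathbb P_x$ into responses under $\mathbb P_{x'}$. The new censored observations can be computed from the old ones, and each payoff rises by at most $x'-x$. Hence $\Lambda_{x'}\le\Lambda_x+x'-x$.

**Remark 5.6.** When $0\notin K$, the prior and the advantage in Theorem 5.3 satisfy the hypotheses of PMM, Theorem 5.7, including the boundary condition $\Delta_0\le0$.

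The known arm can be replaced by a Dirichlet arm with exponential base measure of mean $\lambda$ and large weight. If $\theta^{(2)}$ is the random mean of that arm, this changes the payoff of every strategy by at most $(1+T)\,\mathbb E|\theta^{(2)}-\lambda|$. The bound tends to zero as the weight grows, so strict signs at finitely many points are preserved.

Thus Proposition 5.1 and Theorem 5.7 of PMM do not hold under random censoring of future responses. Their induction is applied to the posterior after the next observation, and a censored observation can destroy (1).

## 6. Applications

### 6.1. Numerical example 1

The failure does not require extreme parameters. We take arm 1 and the discount sequence from Section 6.2 of PMM. The prior is Dirichlet with weight 1 and exponential base measure of mean 10, and the two stages after the first response have weights $0.9$ and $0.8$, which we leave unnormalized. Let $\lambda=6$, and let $C$ equal 1 or 2 with equal probabilities.

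For $x\in[0,2]$ we have $\mu_x=(10+x)/2\le6$. After one more observation the posterior mean is $(10+x+\hat X)/3$, where $\hat X$ is the conditional expectation of the new response. This exceeds 6 only if $\hat X>8-x$, which requires the observation to be censored. Therefore

$$
\Delta_x=0.45\,(x-2)+\frac1{15}\sum_{c=1}^2\Big[e^{-c/10}(c+2+x)-(8-2x)\,\mathbb 1_{\{x>c\}}\Big]^+ .
$$

| $x$ | 0 | 1 | 1.1 | 2 |
|---|---|---|---|---|
| $\Delta_x$ | −0.501 | 0.064 | −0.127 | 0.362 |

Staying is optimal on approximately $[0.886,\,1]\cup[1.351,\,2]$.

### 6.2. Numerical example 2

Take geometric discounting with $\delta=0.99$, so that $T=99$, and let $C$ be uniform on $[1,2]$. Let the prior be Dirichlet with weight $10^{-4}$ and exponential base measure of mean $10^6$. By (10), the Gittins indices satisfy

$$
\Lambda_1>5000,\qquad \Lambda_{1.9}\le596.9 .
$$

The longer survival time divides the index by more than $8.37$. Theorem 4.4 shows that no prior satisfying (1) can give a factor above $101/11.9<8.49$.

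## 7. Conclusions and further directions

For admissible discounting and priors satisfying (1), a longer exact first response can lower the break-even value by a factor approaching $(2+T)/(2+\kappa T)$, and by no more. For Dirichlet arms with $T>0$, a suitable prior mean and censoring law make staying optimal on any prescribed nonempty proper closed subset of the follow-up interval.

Two questions remain open. For a fixed censoring law with $q(x)<1$, Theorem 4.4 places the worst factor between $(2+q(x)T)/(2+q(x')T)$ and $(2+T)/(2+\kappa T)$. We do not know whether the lower value is exact, that is, whether $\Lambda_x/(2+q(x)T)$ is always nondecreasing.

The second question concerns several unknown arms. Under geometric discounting our bound applies to them through the Gittins index. For other discount sequences the break-even value no longer determines the optimal arm, and we have no corresponding bound.

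## Appendix

*Proof of Lemma 3.2.* The case $T=0$ is immediate, so let $T>0$. Subtract $\lambda$ from every payoff. For a stopping time $\tau\ge1$, put $m_k=\mathbb E_x[(\theta-\lambda)\mathbb 1_{\{\tau\ge k\}}]$, and let

$$
V(\mathbf A)=\sup_\tau\sum_ka_km_k .
$$

The denominators in (5) lie in $[1,1+T]$, so $V(\mathbf A)$ has the sign of $\Lambda_x-\lambda$.

Replacing $\tau$ by $\infty$ wherever the posterior mean at $\tau$ exceeds $\lambda$ decreases no $m_k$. We may therefore restrict attention to rules for which $m_k$ is nondecreasing. Admissibility makes $\gamma_{k+1}/\gamma_k$ nonincreasing, so $\gamma_{k+1}/\gamma_2\le\gamma_k/\gamma_1$. Summation by parts gives

$$
\frac1{\gamma_2}\sum_ka_{k+1}m_k=m_1+\sum_{k\ge2}\frac{\gamma_{k+1}}{\gamma_2}(m_k-m_{k-1})\le\frac1{\gamma_1}\sum_ka_km_k .
$$

With $\mathbf A'=(a_2,a_3,\dots)$, it follows that $V(\mathbf A')\le(\gamma_2/\gamma_1)V(\mathbf A)$. The same holds at every posterior and for every tail of $\mathbf A$.

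For a finite horizon, backward induction now shows that starting with arm 1 is worth $V(\mathbf A)$, that starting with arm 2 is worth $V(\mathbf A')^+$, and hence that the optimal payoff is $V(\mathbf A)^+$. Truncation preserves admissibility, and summability lets us pass to an infinite horizon. Thus $\Delta_x=V(\mathbf A)-V(\mathbf A')^+$, which has the sign of $V(\mathbf A)$ because $\gamma_2<\gamma_1$. □
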